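# Explicit ±1 polytopes with the geometry of random polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of $N$ random vertices of the cube $[-1,1]^n$ contains a large body whose size is governed by the ratio $N/n$. We show that this can be achieved without randomness, with the best asymptotic constant. For all integers $n\ge1$ and $r\ge2$ we construct, deterministically and in time polynomial in $ne^r$, at most $n\exp(r+Cr^{2/3}\ln r)$ vertices of the cube whose convex hull contains the entropy ball of level $r$. For $r\le n\ln2$, at least $ne^r/(100r)$ vertices are necessary. When $N/n\to\infty$ and $N\le2^n$, the resulting polytopes have asymptotically maximal volume radius among all polytopes in the cube with $N$ vertices. They answer a question of Litvak, Pajor, Rudelson and Tomczak-Jaegermann. They also give explicit sets of $n\varepsilon^{-1-o(1)}$ vertices, as $\varepsilon\to0$, that meet every half-space containing an $\varepsilon$-fraction of all vertices.

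## 1 Introduction

The objects of this paper are $\pm1$ polytopes, that is, convex hulls of subsets of $\{-1,1\}^n$. We study how large a body such a polytope can contain when its vertices are few and must be listed by an efficient deterministic algorithm.

Let $K_N$ be the absolute convex hull of the rows of an $N\times n$ matrix of independent random signs. Improving on [GH], Litvak, Pajor, Rudelson and Tomczak-Jaegermann [LPRT] proved that for $Cn\le N\le2^n$, with high probability,
$$K_N\supset c\left(B_\infty^n\cap\sqrt{\ln(N/n)}\,B_2^n\right).\tag{1}$$
Later work expressed inclusions of this kind through floating bodies ([GKKMR], [HLO]). For random signs these are close to the *entropy balls*
$$E_r=\Big\{x\in B_\infty^n:\ \sum_{i=1}^nf(x_i)\le r\Big\},\qquad f(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t),$$
which go back to [DFM] (see [F] and [BP] for recent applications). With high probability $K_N$ contains $E_r$ with $r=(1-o(1))\ln(N/n)$ as $N/n\to\infty$. This is a sharp form of (1).

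Much less is known without randomness. In Section 4.4 of [LPRT], a Hadamard matrix is used to build a $\pm1$ polytope whose volume radius has the right order. That paper ends with the problem of finding an explicit $\pm1$ polytope with $n^2$ vertices that contains $c\sqrt{(\ln n)/n}\,B_\infty^n$. We ask a stronger question, which does not seem to have been raised. *Can an explicit $\pm1$ polytope match the random one however slowly or quickly $N/n$ grows, with the same body and the same asymptotic constant?*

The closest earlier result known to us is due to Rabani and Shpilka [RS]. They construct a subset of $\{-1,1\}^n$, of size polynomial in $n$ and $1/\varepsilon$, that meets every half-space of measure at least $\varepsilon$. Together with Montgomery-Smith's estimate [M], this gives an explicit version of (1), up to absolute constants, once $N$ exceeds a fixed power of $n$. The pseudorandom generators of [MZ] and [GKM] solve a harder problem and do not give smaller bounds. Bounds that are merely polynomial in $n$ cannot detect the ratio $N/n$, and bounds that are merely polynomial in $1/\varepsilon$ lose the constant.

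We answer the question affirmatively. In Theorem 3.1 we construct a $\pm1$ polytope that contains $E_r$ and has at most $ne^{(1+o(1))r}$ vertices, where $o(1)\to0$ as $r\to\infty$, uniformly in $n$. For $r\le n\ln 2$ this is optimal up to the $o(1)$ term. In the language of [RS], the size drops from $(n/\varepsilon)^{O(1)}$ to $n\varepsilon^{-1-o(1)}$.

As in [RS], we hash the coordinates into blocks, use signs of limited independence in each block, and save randomness with an expander. We also use interval splitting from [NSS], two-point sampling from [CG], and the method of conditional expectations [R]. The main difficulty is that a sample space of size linear in $n$ supports pairwise independent signs but not four-wise independent ones. The block sums therefore have no useful fourth moment bound. We show that none is needed, since an unevenly distributed block sum can be turned to our advantage (Lemma 3.3 and Proposition 3.4). Hashing costs a further factor $\ln n$, which we recover by letting the same seed reduce the dimension (Lemma 3.6).

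The paper is arranged as follows. Section 2 contains notation and standard tools. Section 3 contains the construction. In Section 4 we deduce the explicit form of (1), prove the matching bounds on the volume and on the number of vertices, and treat half-spaces.

## 2 Preliminaries and basic facts

We write $|\cdot|$ for the Euclidean norm, the volume and the cardinality. The unit ball of $\ell_p^n$ is $B_p^n$, and $h_K$ is the support function of $K$. We put $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. The letters $C,c,C_0$ stand for positive absolute constants, and $\mathbb F_q$ is the field with $q$ elements. Finite sets carry the uniform probability measure, to which $\mathbb P$, $\mathbb E$ and the $L_2$-norm $\|\cdot\|_2$ refer. All algorithms are deterministic.

The function $f$ satisfies $f(t)=\sup_s(st-\ln\cosh s)$, and for $|t|<1$ the supremum is attained where $\tanh s=t$. From $f(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$ we get
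$$t^2/2\le f(t)\le\min\{t^2\ln2,\ t^2/2+t^4/5\},\qquad|t|\le1.\tag{2}$$
For $y\ge0$ and a vector $u$ define
$$\varphi(y)=f(\tanh\sqrt y),\quad\psi(y)=\sqrt y\tanh\sqrt y,\quad\Phi(u)=\sum_i\varphi(u_i^2),\quad\Psi(u)=\sum_i\psi(u_i^2).$$
Then $\Psi(u)-\Phi(u)=\sum_i\ln\cosh u_i$, and differentiation gives
$$(1-y)_+\le\cosh^{-2}\sqrt y=2\varphi'(y)\le\psi'(y)\le1.\tag{3}$$
In particular $\varphi$ is concave, hence subadditive, and $\varphi(y)\ge\min\{y,1\}/4$. The functions $t\mapsto\varphi(t^2)$ and $t\mapsto\psi(t^2)$ are $2$-Lipschitz.

For a probability measure $\pi$ on a finite set $\Omega$, let $\operatorname{Ent}(\pi)=\sum_z\pi(z)\ln(|\Omega|\pi(z))$. This quantity is additive over product measures. By Jensen's inequality, every $F:\Omega\to\mathbb R$ satisfies
$$\int F\,d\pi\le\operatorname{Ent}(\pi)+\ln\mathbb Ee^F.\tag{4}$$

**Fact 2.1** *Let $r,\Delta>0$ and $r+\Delta<n\ln2$. Every vector in $\mathbb R^n$ without zero coordinates has a positive multiple $u$ with $\Phi(u)=r+\Delta$. For this multiple, $h_{E_r}(u)\le\Psi(u)-\Delta$.*

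**Proof:** Along the ray, $\Phi$ increases continuously from $0$ towards $n\ln2$. For $x\in E_r$ we have $\langle u,x\rangle\le r+\sum_i\ln\cosh u_i=\Psi(u)-\Delta$. □

Given a vector $u$, assign to the index $i$ the *weight* $\omega_i=\min\{u_i^2,1\}$. For a set $A$ of indices put
$$\omega_u(A)=\sum_{i\in A}\omega_i,\qquad\operatorname{col}_u(A)=\sum_{i,i'\in A,\ i\ne i'}\omega_i\omega_{i'}.$$
The total weight is at most $4\Phi(u)$, and $\omega_u(A)\ge\min\{1,\sum_{i\in A}u_i^2\}$.

**Fact 2.2** *Let $A\neq\emptyset$ and $\operatorname{col}_u(A)<1$. Let $t$ be the sum of $u_i^2$ over $A$ with one largest term omitted. Then $t<1$, $\omega_u(A)\le2$, and $t\,\omega_u(A)\le\operatorname{col}_u(A)$.*

**Proof:** Put $t'=\omega_u(A)-\max_{i\in A}\omega_i$. Then
$$\operatorname{col}_u(A)=\omega_u(A)^2-\sum_{i\in A}\omega_i^2\ge t'\omega_u(A)\ge t'^2.$$
So $t'<1$. Hence no term of $t'$ is truncated, and $t'=t$. □

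Let $m\le q$ be powers of $2$, and fix a surjective $\mathbb F_2$-linear map $\Pi:\mathbb F_q\to\mathbb F_m$. We call the $q$ maps $y\mapsto\Pi(\alpha y)$, $\alpha\in\mathbb F_q$, the *hash maps* from $\mathbb F_q$ to $\mathbb F_m$. Two distinct points have the same image under exactly a fraction $1/m$ of them.

**Fact 2.3** *Let $q$ be a perfect square and $D\ge2$. In time polynomial in $qD$ one can construct maps $\gamma_1,\dots,\gamma_L:[q]\to[q]$, where $\gamma_1$ is the identity and $L\le D^C$ is a power of $2$, such that the operator $TF=L^{-1}\sum_lF\circ\gamma_l$ satisfies*
$$\|TF-\mathbb EF\|_2\le D^{-1}\|F\|_2\qquad\text{for all }F:[q]\to\mathbb R.$$

**Proof:** The Margulis–Gabber–Galil graph on $\mathbb Z_{\sqrt q}\times\mathbb Z_{\sqrt q}$ is $8$-regular, and its second eigenvalue is at most $5\sqrt2$ ([HLW], Theorem 8.2). Adjoin eight copies of the identity to its eight neighbour maps, and take all compositions of length $\lceil20\ln D\rceil$. □

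The last fact is the method of conditional expectations (see [R]).

**Fact 2.4** *Let $\phi_1,\dots,\phi_M$ be rational-valued functions on a finite set $\Omega$, given by a table, with $\mathbb Ee^{\phi_i}\le1$. For every $\ell$ one can find $z_1,\dots,z_\ell\in\Omega$ with $\sum_a\phi_i(z_a)\le\ln(2M)$ for all $i$. The time needed is polynomial in $\ell$, the size of the table, and $\max|\phi_i|$.*

**Proof:** Choose the points one at a time, and consider $\sum_i\exp(\sum_a\phi_i(z_a))$, where $a$ runs over the points chosen so far. This starts at $M$, and a uniformly random next point does not increase it in expectation. Evaluating it for every candidate to relative accuracy $1/(10\ell)$, we find a point that increases it by a factor of at most $1+1/(2\ell)$. The final value is at most $2M$. □

## 3 Explicit polytopes containing entropy balls

This section is devoted to our main result.

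**Theorem 3.1** *There is an algorithm which, given integers $n\ge1$ and $r\ge2$, produces in time polynomial in $ne^r$ a set $V\subset\{-1,1\}^n$ such that*
$$\operatorname{conv}V\supset E_r\qquad\text{and}\qquad|V|\le n\exp\left(r+Cr^{2/3}\ln r\right).$$

**Remark 1.** No relation between $n$ and $r$ is assumed. In particular, for fixed $r$ the number of vertices is linear in $n$.

**Remark 2.** The body $E_r$ is not shrunk by any factor. This matters in Section 4.3, since $E_r$ touches the boundary of the cube.

**Remark 3.** Linear codes cannot give the theorem. Let $V$ be a subgroup of $\{-1,1\}^n$ with $|V|<\binom n2$. Then two of the characters $v\mapsto v_iv_j$, $i<j$, coincide on $V$. So either two coordinates agree on $V$, or $v_iv_jv_kv_l=1$ on $V$ for four distinct indices. In the second case $v_i+v_j+v_k-v_l\le2$ on $V$. In both cases $\operatorname{conv}V$ fails to contain $B_\infty^n\cap\rho B_2^n$ for every $\rho>1$, and so it does not contain $E_1$.

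The proof rests on two propositions. The first says that a short explicit list does as well as any product measure of small entropy.

**Proposition 3.2** *Let $Q\ge4$ be a power of $2$, let $k\ge1$ be an integer, and let $R\ge0$. There is a set $\mathcal C\subset\mathbb F_Q^k$ with*
$$|\mathcal C|\le2e^RQ^3(3k)^k(1+\ln Q)^{2k},$$
*constructible in time polynomial in this bound, which has the following property. For all functions $F_1,\dots,F_k$ and probability measures $\pi_1,\dots,\pi_k$ on $\mathbb F_Q$ with $\sum_i\operatorname{Ent}(\pi_i)\le R$, there is $(c_1,\dots,c_k)\in\mathcal C$ with*
$$\sum_iF_i(c_i)\ge\sum_i\int F_i\,d\pi_i.$$

**Proof:** Enumerate $\mathbb F_Q$ as $\zeta_1,\dots,\zeta_Q$. Let $M$ be an integer between $e^RQ(3k)^k(1+\ln Q)^k$ and twice this number, and set
$$\mathcal C=\left\{(\alpha+\beta\zeta_{t_1},\dots,\alpha+\beta\zeta_{t_k}):\ \alpha,\beta\in\mathbb F_Q,\ t_i\in[Q],\ t_1\cdots t_k\le M\right\}.$$
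The number of admissible tuples $(t_i)$ is at most $\sum_{t\in[Q]^k}M/(t_1\cdots t_k)\le M(1+\ln Q)^k$. This gives the size bound.

For each $i$, list $\mathbb F_Q$ in non-increasing order of $F_i$. Let $\nu_i(z)\in[Q]$ be the position of $z$, and let $\rho_i(z)=\ln(Q/\nu_i(z))\in[0,\ln Q]$. Since $\mathbb Ee^{\rho_i}\le1+\ln Q$, inequality (4) gives
$$\sum_i\int\rho_i\,d\pi_i\le R+k\ln(1+\ln Q).\tag{5}$$
Now maximize $\sum_i\int F_i\,d\pi_i'$ over all $k$-tuples of probability measures $\pi_i'$ satisfying (5). The feasible set is a product of simplices cut by one half-space. The maximum is therefore attained on an edge of the product, where all measures but at most one are point masses. Replace the exceptional measure by a point at which its function is largest. We obtain points $z_1,\dots,z_k$ with
$$\sum_iF_i(z_i)\ge\sum_i\int F_i\,d\pi_i,\qquad\sum_i\rho_i(z_i)\le R+k\ln(1+\ln Q)+\ln Q.$$

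The set $A_i=\{z:\nu_i(z)\le\nu_i(z_i)\}$ has density $e^{-\rho_i(z_i)}$. It suffices to show that $\mathcal C$ meets $A_1\times\dots\times A_k$. Put $n_i=\lceil2ke^{\rho_i(z_i)}\rceil$, so that $n_1\cdots n_k\le M$. For independent uniform $\alpha,\beta$, the points $\alpha+\beta\zeta_t$ are uniform and pairwise independent. If $n_i\le Q$, Chebyshev's inequality shows that the first $n_i$ of them miss $A_i$ with probability at most $1/(2k)$. For the remaining $i$, note that the $Q$ points exhaust $\mathbb F_Q$ unless $\beta=0$. As $1/2+1/Q<1$, some pair $(\alpha,\beta)$ works for every $i$. □

The measures $\pi_i$ will come from the next lemma. It says that, among symmetric variables with a given variance, a random sign is the hardest to bias.

**Lemma 3.3** *Let $F:[L]\to\mathbb R$ and $0\le x<1$. There is a probability measure $\pi$ on $\{-1,1\}\times[L]$ with*
$$\operatorname{Ent}(\pi)\le f(x)\qquad\text{and}\qquad\int\epsilon F(l)\,d\pi(\epsilon,l)=x\|F\|_2.$$

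**Proof:** We may assume that $s=\|F\|_2>0$. Since $0\le xs<\max|F|$, there is $\lambda\ge0$ such that the probability measure $\pi$ proportional to $e^{\lambda\epsilon F(l)}$ gives $\epsilon F(l)$ the mean $xs$. The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex, so
$$\operatorname{Ent}(\pi)=\lambda xs-\ln\mathbb E\cosh(\lambda F)\le\lambda sx-\ln\cosh(\lambda s)\le f(x).\qquad\square$$

The second proposition passes from $L_2$-norms on $[q]$ to $L_2$-norms on a single neighbourhood in the expander. Either the total loss is small, or one large value pays for all of it.

**Proposition 3.4** *Let $T$ be as in Fact 2.3, and let $F_1,\dots,F_d$ be non-negative functions on $[q]$. Put $s_b=\|F_b\|_2$ and $s_b(j)=(T(F_b^2)(j))^{1/2}$. Assume that $\sum_b\|F_b-s_b\|_2\le K$, where $K\ge1$ and $16dK^2\le D$. Then there are $j\in[q]$ and $b_0\in[d]$ such that*
$$\sum_b(s_b-s_b(j))_+\le\max\{1,\ F_{b_0}(j)-s_{b_0}\}.$$

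**Proof:** Let $\delta=1/(4d)$ and $P_b=(F_b-s_b-K)_+$.

*Case I: $\|P_{b}\|_2\ge\delta$ for some $b=b_0$.* Write $P=P_{b_0}$ and $S=\sum_b|F_b-s_b|$. Since $\|S\|_2\le K$ and $K/D\le\delta$,
$$\mathbb E(P\cdot TS)\le K\,\mathbb EP+\frac KD\|P\|_2\le K\,\mathbb EP+\|P\|_2^2=\mathbb E\big(P\cdot(F_{b_0}-s_{b_0})\big).$$
Hence $TS(j)\le F_{b_0}(j)-s_{b_0}$ for some $j$. As $s_b(j)\ge TF_b(j)$, we have $\sum_b(s_b-s_b(j))_+\le TS(j)$.

*Case II: $\|P_b\|_2<\delta$ for all $b$.* We claim that
$$\mathbb E_j(s_b-s_b(j))_+\le2\delta+D^{-1}(4+K/\delta)\|F_b-s_b\|_2.\tag{6}$$
This is clear if $s_b\le2\delta$. Otherwise let $G=\min\{F_b,s_b+K\}$ and $g=\|G\|_2$. Then $g\ge s_b-\delta\ge\max\{s_b/2,\delta\}$, and
$$s_b(j)\ge(T(G^2)(j))^{1/2}\ge g-|T(G^2)(j)-g^2|/g.$$
Fact 2.3, applied to $G^2-s_b^2$, gives
$$\|T(G^2)-g^2\|_2\le D^{-1}(2s_b+K)\|F_b-s_b\|_2,$$
and (6) follows. Summing (6) over $b$ bounds the mean of $\sum_b(s_b-s_b(j))_+$ by $1/2+8dK^2/D\le1$. □

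We now fix the parameters of the construction. At the cost of changing $C$ in Theorem 3.1, we assume that $r$ exceeds a large absolute constant. Let $k=\lceil r^{2/3}\rceil$, and let $D$ and $m$ be the powers of $2$ with
$$r^{24}\le D<2r^{24},\qquad400r^{2/3}\le m<800r^{2/3}.$$
A coordinate projection maps sign vectors to sign vectors, and maps $E_r$ onto the entropy ball of the same level. So we may assume that $n$ is a power of $4$ and $n\ge D^2$. This multiplies $n$ by at most $4D^2$.

Let $p$ be the largest power of $4$ not exceeding $\max\{1,(\log_2n)/r\}$. Put $q=n/p$ and $\ell=2D\log_2n$. Then
$$q\ge\max\{D,p\},\qquad(9r^2)^p\le n,\qquad\ell q\le8Drn.\tag{7}$$

**Lemma 3.5** *In time polynomial in $n$ one can find vectors $\sigma_a\in\{-1,1\}^p$ and maps $g_a:\mathbb F_q\to\mathbb F_D$, $a\in[\ell]$, such that for all $w\in\mathbb R^p$ and all distinct $y,y'\in\mathbb F_q$,*
$$\mathbb E_a\langle\sigma_a,w\rangle^2\le4|w|^2,\qquad\mathbb E_a\min\{\langle\sigma_a,w\rangle^2,r^2|w|^2\}\ge(1-20r^{-2})|w|^2,\tag{8}$$
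$$\mathbb P_a\big(g_a(y)=g_a(y')\big)\le3/D.\tag{9}$$

**Proof:** Let $\delta=r^{-2}$ and $\mathcal N=B_2^p\cap(\delta/\sqrt p)\mathbb Z^p$. Rounding towards zero shows that every point of $B_2^p$ is within $\delta$ of $\mathcal N$. Comparing volumes gives $|\mathcal N|\le(9/\delta)^p\le n$.

Let $\Omega$ consist of the pairs $(\sigma,g)$, where $\sigma\in\{-1,1\}^p$ and $g$ is a hash map from $\mathbb F_q$ to $\mathbb F_D$. Then $|\Omega|\le n^2$. For $w\in B_2^p$ write $S_w=\langle\sigma,w\rangle$ and $Z_w=\min\{S_w^2,r^2\}$. The standard estimates for sums of random signs give $\mathbb Ee^{S_w^2/4}\le\sqrt2$ and $\mathbb ES_w^4\le3$. Thus $\mathbb EZ_w\ge|w|^2-3\delta$, and
$$\mathbb Ee^{-\delta Z_w}\le1-\delta\,\mathbb EZ_w+3\delta^2/2\le\exp(-\delta|w|^2+5\delta^2).$$
So Fact 2.4 applies to the functions
$$S_w^2/4-1/2,\qquad\delta(|w|^2-Z_w)-5\delta^2,\qquad\mathbf 1_{\{g(y)=g(y')\}}-2/D,$$
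where $w\in\mathcal N$ and $y\ne y'$. There are at most $n^2$ of them. We get $\ell$ pairs $(\sigma_a,g_a)$ over which each function has average at most $\ln(2n^2)/\ell\le1/D$.

This proves (9). It also gives $\mathbb E_aS_w^2\le3$ and $\mathbb E_aZ_w\ge|w|^2-6\delta$ for $w\in\mathcal N$. By approximation, $(\mathbb E_aS_w^2)^{1/2}\le\sqrt3/(1-\delta)\le2$ on all of $B_2^p$. Consequently every unit vector $w$ satisfies
$$(\mathbb E_aZ_w)^{1/2}\ge\big((1-\delta)^2-6\delta\big)^{1/2}-2\delta\ge1-10\delta,$$
and (8) follows by homogeneity. □

Fix subsets $\Theta,\mathcal S\subset\mathbb F_q$ with $|\Theta|=p$ and $|\mathcal S|=D$. Index the coordinates of $\mathbb R^p$ by $\Theta$, and those of $\mathbb R^n$ by $\Theta\times\mathbb F_q$. For each slope $\tau\in\mathcal S$, the *lines*
$$I_{\tau,y}=\{(z,y+\tau z):z\in\Theta\},\qquad y\in\mathbb F_q,$$
partition the coordinates of $\mathbb R^n$. Two distinct coordinates lie on a common line for at most one $\tau$. Given $\tau$ and $a\in[\ell]$, we compress $u\in\mathbb R^n$ to the vector $u'\in\mathbb R^{\mathbb F_q}$ defined by
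$$u'_y=\sum_{z\in\Theta}\sigma_a(z)\,u_{(z,y+\tau z)}.\tag{10}$$
The point of the next lemma is that a single index $a$ serves both for the compression and for hashing the compressed vector.

**Lemma 3.6** *Let $u\in\mathbb R^n$ and $\Phi(u)=r+k$. There are $\tau\in\mathcal S$, $a\in[\ell]$ and $\tilde u\in\mathbb R^{\mathbb F_q}$ such that*

*(i) $0\le\tilde u_y\le|u'_y|$ for all $y$, and $\sum_y(|u'_y|-\tilde u_y)^2\le r^6$;*

*(ii) $\Phi(\tilde u)\le\Phi(u)+1$ and $\Psi(\tilde u)\ge\Psi(u)-2$;*

*(iii) the sum of $\operatorname{col}_{\tilde u}$ over the fibres of $g_a$ is at most $1/4$.*

**Proof:** The total weight of $u$ is at most $8r$. By averaging over $\mathcal S$, fix $\tau$ with
$$\sum_y\operatorname{col}_u(I_{\tau,y})\le64r^2/D\le64r^{-22}.$$
Let $u^y\in\mathbb R^\Theta$ be the restriction of $u$ to $I_{\tau,y}$, so that $u'_y=\langle\sigma_a,u^y\rangle$. Let $\omega(y)=\omega_u(I_{\tau,y})$. Call $y$ *heavy* if $|u^y|>r^{-2}$, and *light* otherwise.

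A heavy $y$ has $\omega(y)\ge r^{-4}$, so there are at most $8r^5$ heavy $y$. For each of them, let $w^y$ be $u^y$ with one coordinate of largest modulus replaced by zero. By Fact 2.2,
$$\sum_{y\text{ heavy}}|w^y|^2\le64r^{-18}.\tag{11}$$
Put $\Lambda=\sum_{y\text{ light}}|u^y|^2\le8r$. None of these objects depends on $a$.

Now let $a$ be uniform on $[\ell]$, and consider
$$Z=\sum_{y\text{ light}}\min\{(u'_y)^2,r^2|u^y|^2\}.$$
We have $0\le Z\le8r^3$, and $\mathbb EZ\ge\Lambda-1/2$ by (8). Hence $\mathbb P(Z\ge\Lambda-1)\ge1/(16r^3)$. Consider also
$$X_1=\sum_{y\text{ heavy}}|\langle\sigma_a,w^y\rangle|,\qquad X_2=\sum_{y\text{ light}}(u'_y)^2,\qquad X_3=\sum_{y\ne y',\ g_a(y)=g_a(y')}\omega(y)\omega(y').$$
By (8), (9), (11) and the Cauchy–Schwarz inequality, their means are at most $46r^{-13/2}$, $32r$ and $192r^{-22}$, respectively. By Markov's inequality, the conditions
$$X_1\le r^{-2},\qquad X_2\le r^6,\qquad X_3\le r^{-4}/4$$
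hold together except with probability $O(r^{-9/2})$. Since $r$ is large, we can fix $a$ for which they hold and $Z\ge\Lambda-1$.

Choose $\theta\in[0,1]$ with $\theta^2Z=\min\{Z,\Lambda\}$, and set
$$\tilde u_y=|u'_y|\quad(y\text{ heavy}),\qquad\tilde u_y=\theta\min\{|u'_y|,r|u^y|\}\quad(y\text{ light}).$$
The bound on $X_2$ gives (i).

For heavy $y$, the number $\tilde u_y$ differs from $\|u^y\|_\infty$ by at most $|\langle\sigma_a,w^y\rangle|\le r^{-2}$. Therefore $\tilde u_y\le r|u^y|$ for every $y$, heavy or light. It follows that $\min\{\tilde u_y^2,1\}\le r^2\omega(y)$, and the bound on $X_3$ gives (iii).

It remains to check (ii). By (11), the bound on $X_1$, and the Lipschitz property noted after (3), passing from $u$ to $\tilde u$ changes the contribution of the heavy lines to $\Phi$ and to $\Psi$ by $O(r^{-2})$. On the light lines, all coordinates of $u$ and of $\tilde u$ have modulus at most $1/r$. Their sums of squares are $\Lambda$ and $\min\{Z,\Lambda\}\in[\Lambda-1,\Lambda]$, respectively. By (3), the contributions of these coordinates to $2\Phi$ and to $\Psi$ equal the corresponding sums of squares up to $O(1/r)$. This gives (ii). □

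**Proof of Theorem 3.1:**

*The construction.* Fix an ordering of $\mathbb F_D$. Let $\mathcal G$ be the family of maps $G:\mathbb F_D\to[k]\times\mathbb F_m$ obtained as follows. Cut $\mathbb F_D$ into $k$ consecutive intervals, possibly empty. On the $i$-th interval let $G=(i,G_i)$, where $G_i$ is any hash map from $\mathbb F_D$ to $\mathbb F_m$. Then $|\mathcal G|\le(D+1)^kD^k$.

Let $W=(W_{jy})$, $j\in[q]$, $y\in\mathbb F_q$, be the Sylvester–Hadamard matrix of order $q$. Take $\gamma_1,\dots,\gamma_L$ from Fact 2.3. Put $Q=(2L)^m$, and identify $\mathbb F_Q$ as a set with $(\{-1,1\}\times[L])^{\mathbb F_m}$. Let $\mathcal C$ be given by Proposition 3.2 with
$$R=r+k+1+\ln(2L).$$
An element of $\mathcal C$ assigns a pair $(\epsilon_b,l_b)\in\{-1,1\}\times[L]$ to every $b\in[k]\times\mathbb F_m$.

For each choice of $\tau\in\mathcal S$, $a\in[\ell]$, $G\in\mathcal G$, $j\in[q]$ and $(\epsilon_b,l_b)_b\in\mathcal C$, define $v\in\{-1,1\}^n$ by
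$$v_{(z,y+\tau z)}=\epsilon_b\,\sigma_a(z)\,W_{\gamma_{l_b}(j),\,y},\qquad\text{where }b=G(g_a(y)).\tag{12}$$
Let $V$ be the set of these vectors. We have $\ln Q=O(r^{2/3}\ln r)$, so (7) gives
$$|V|\le D\cdot\ell q\cdot|\mathcal G|\cdot|\mathcal C|\le n\exp(r+Cr^{2/3}\ln r).$$
The fields involved have at most $\max\{n,Q\}$ elements and can be set up by exhaustive search. Thus $V$ can be listed in time polynomial in $ne^r$.

To prove the inclusion we compare support functions. By Fact 2.1, homogeneity and continuity, it suffices to show that
$$\max_{v\in V}\langle u,v\rangle\ge\Psi(u)-k\qquad\text{whenever }\Phi(u)=r+k.\tag{13}$$
Fix such a vector $u$, and take $\tau$, $a$, $\tilde u$ from Lemma 3.6.

*The choice of $G$.* From now on, weights refer to $\tilde u$. Their total is at most $4(r+k+1)\le8r$. By (iii) and Fact 2.2, each fibre of $g_a$ has weight at most $2$. Cutting greedily, we divide $\mathbb F_D$ into $k$ intervals whose preimages under $g_a$ have weight at most $8r/k+2\le10r^{1/3}$.

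On one interval, a random hash map merges some fibres of $g_a$. This increases the sum of $\operatorname{col}_{\tilde u}$ by at most $100r^{2/3}/m\le1/4$ on average. Choose on each interval a hash map that does no worse than the average. We obtain $G\in\mathcal G$ such that the *blocks* $A_b=(G\circ g_a)^{-1}(b)$ satisfy
$$\operatorname{col}_{\tilde u}(A_b)\le1/2\quad\text{for all }b,\qquad\sum_b\operatorname{col}_{\tilde u}(A_b)\le(k+1)/4.$$

Put $\tilde s_b=(\sum_{y\in A_b}\tilde u_y^2)^{1/2}$ and $x_b=\tanh\tilde s_b$. By subadditivity of $\varphi$,
$$\sum_bf(x_b)=\sum_b\varphi(\tilde s_b^2)\le\Phi(\tilde u)\le r+k+1.\tag{14}$$
In a non-empty block, let $y_b$ be an index where $\tilde u$ is largest, and let $t_b=\tilde s_b^2-\tilde u_{y_b}^2$. By Fact 2.2 we have $t_b<1$. Using (3) and Fact 2.2 once more,
$$x_b\tilde s_b=\psi(\tilde s_b^2)\ge\psi(\tilde u_{y_b}^2)+t_b-t_b\min\{1,\tilde s_b^2\}\ge\sum_{y\in A_b}\psi(\tilde u_y^2)-\operatorname{col}_{\tilde u}(A_b).$$
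Summing over $b$ and using (ii), we get
$$\sum_bx_b\tilde s_b\ge\Psi(u)-2-(k+1)/4.\tag{15}$$

*The choice of $j$.* Define $M_b(j)=\sum_{y\in A_b}W_{jy}u'_y$. By (10) and (12),
$$\langle u,v\rangle=\sum_b\epsilon_bM_b(\gamma_{l_b}(j)).\tag{16}$$
The columns of $W$ are orthonormal in $L_2$. Hence $s_b:=\|M_b\|_2$ equals $(\sum_{y\in A_b}(u'_y)^2)^{1/2}$, and $s_b\ge\tilde s_b$ by (i). For a non-empty block, (i) and $t_b<1$ also give
$$\big\||M_b|-|u'_{y_b}|\big\|_2\le\Big(\sum_{y\in A_b\setminus\{y_b\}}(u'_y)^2\Big)^{1/2}\le1+r^3.$$
The same bound then holds for $|s_b-|u'_{y_b}||$. Consequently
$$\sum_b\big\||M_b|-s_b\big\|_2\le2km(1+r^3)\le r^5.$$
Apply Proposition 3.4 to the functions $|M_b|$, with $d=km$ and $K=r^5$. We obtain $j$ and $b_0$ such that
$$\eta:=\sum_b(s_b-s_b(j))_+\le\max\{1,\ |M_{b_0}(j)|-s_{b_0}\}.$$

*The choice of an element of $\mathcal C$.* Apply Lemma 3.3 to the function $l\mapsto M_b(\gamma_l(j))$ and the number $x_b$. This gives a measure $\pi_b$ on $\{-1,1\}\times[L]$, of entropy at most $f(x_b)$, under which the $b$-th term of (16) has mean $x_bs_b(j)$. The sum of these means is at least $\sum_bx_bs_b-\eta$.

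If $\eta>1$, replace $\pi_{b_0}$ by the point mass at $(\operatorname{sign}M_{b_0}(j),1)$. Its entropy is $\ln(2L)$. Since $\gamma_1$ is the identity, the corresponding mean is $|M_{b_0}(j)|\ge s_{b_0}+\eta$, which covers the losses in all other blocks.

In either case the means add up to at least $\sum_bx_bs_b-1$. By (14), the entropies add up to at most $R$. For each $i\in[k]$, add up the terms of (16) with $b\in\{i\}\times\mathbb F_m$, and take the product of the corresponding measures $\pi_b$. This gives $k$ functions and $k$ measures on $\mathbb F_Q$. Proposition 3.2 now yields an element of $\mathcal C$ for which, by (15),
$$\langle u,v\rangle\ge\sum_bx_bs_b-1\ge\Psi(u)-3-(k+1)/4\ge\Psi(u)-k.$$
This proves (13), and with it the theorem. □

## 4 Geometry of the explicit polytopes

We now restate Theorem 3.1 in terms of the number of vertices, and show that no polytope in the cube, random or not, does substantially better.

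### 4.1 Inclusion theorem

**Theorem 4.1** *Let $C_0n\le N\le2^n$ and $s=\ln(N/n)$. In time polynomial in $N$ one can construct a centrally symmetric $\pm1$ polytope $P_N\subset\mathbb R^n$, with at most $N$ vertices, that contains $E_r$ for some $r\geq 2$ with $s-Cs^{2/3}\ln s\le r\le s$. In particular,*
$$P_N\supset B_\infty^n\cap\sqrt{r/\ln2}\;B_2^n\qquad\text{and}\qquad P_N\supset\sqrt{\frac{2r}n\Big(1-\frac rn\Big)}\;B_\infty^n.$$

**Proof:** Choose $r$ so that the bound of Theorem 3.1 is at most $N/2$, and let $P_N=\operatorname{conv}(V\cup-V)$. The two displayed inclusions follow from (2). □

**Remark.** The first $n$ columns of a Sylvester–Hadamard matrix of order between $n$ and $2n$ form a matrix whose rows have absolute convex hull containing $B_2^n$. Together with Theorem 4.1, this gives an explicit $N\times n$ sign matrix satisfying (1) for every $2n\le N\le2^n$.

Taking $N=n^2$ solves the problem at the end of [LPRT].

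**Corollary 4.2** *In time polynomial in $n$ one can construct a $\pm1$ polytope $P$ with at most $n^2$ vertices such that $\lambda^{-1}B_\infty^n\subset P\subset B_\infty^n$, where $\lambda=(1+o(1))\sqrt{n/(2\ln n)}$ as $n\to\infty$.*

### 4.2 Volume and number of vertices

The classical bounds of [BF], [CP] and [G] determine the largest volume radius up to an absolute factor. We need a version that keeps the constant.

**Theorem 4.3** *Let $P\subset B_\infty^n$ be a polytope with at most $N$ vertices, where $N>n$.*

*(i) One has $|P|\le2|E_{\ln(4N/n)}|$.*

*(ii) If $P\supset E_r$ and $1\le r\le n\ln2$, then $N\ge ne^r/(100r)$. If moreover $r\le n/100$, then $N\ge ne^r/8$.*

**Proof:** (i) We may assume that $|P|>0$. List the vertices as $v_1,\dots,v_N$, with repetitions if necessary. Let $P'$ be the set of convex combinations $\sum_i\lambda_iv_i$ with $\sum_i\lambda_i^2\le4/n$. It is compact and convex. Triangulate $P$ using its vertices. The barycentric coordinates of a uniform point in an $n$-simplex satisfy $\mathbb E\sum_i\lambda_i^2=2/(n+2)$. So $|P'|\ge|P|/2$ by Markov's inequality.

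Let $\epsilon\in\{-1,1\}^n$ act by coordinatewise multiplication. By the Brunn–Minkowski inequality, the Minkowski average $P''=2^{-n}\sum_\epsilon\epsilon P'$ has volume at least $|P'|$. A point $x\in P''$ is the mean of $\epsilon v_i$ under a probability measure $\pi(\epsilon,i)=2^{-n}\lambda_i^\epsilon$ on $\{-1,1\}^n\times[N]$, where $\sum_i(\lambda_i^\epsilon)^2\le4/n$ for each $\epsilon$. By Jensen's inequality, $\operatorname{Ent}(\pi)\le\ln(4N/n)$. Since $v_i\in B_\infty^n$, inequality (4) gives
$$\langle u,x\rangle\le\ln(4N/n)+\sum_j\ln\cosh u_j\qquad\text{for all }u\in\mathbb R^n.$$
This means that $x\in E_{\ln(4N/n)}$.

(ii) Suppose first that $r\le n/100$. By (2),
$$|E_r|\le|\sqrt{2r}B_2^n|\le(4\pi er/n)^{n/2},\qquad|E_{100r}|\ge|\sqrt{100r/n}\,B_\infty^n|=(400r/n)^{n/2}.$$
So $|E_{100r}|\ge e^n|E_r|$. The function $t\mapsto\ln|E_t|$ is concave by the Brunn–Minkowski inequality. Its slope on $(0,r]$ is therefore at least $n/(99r)\ge1$. Now (i) gives $r\le\ln(4N/n)+\ln2$, that is, $N\ge ne^r/8$.

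If $r>n/100$, choose $t\in(0,1]$ with $nf(t)=r$. For every sign vector $\epsilon$ we have $t\epsilon\in P$, so $\langle v_i,\epsilon\rangle\ge tn$ for some $i$. For fixed $i$, Chernoff's bound shows that at most a fraction $e^{-r}$ of all $\epsilon$ satisfy this. Hence $N\ge e^r\ge ne^r/(100r)$. □

**Corollary 4.4** *In the setting of Theorem 4.1, every polytope $P\subset B_\infty^n$ with at most $N$ vertices satisfies*
$$|P_N|^{1/n}\ge\left(1-Cs^{-1/3}\ln s\right)|P|^{1/n}.$$

**Proof:** Put $s'=s+\ln4$. By convexity of $f$, we have $P_N\supset E_r\supset(r/s')E_{s'}$. Apply Theorem 4.3(i), and note that $2^{-1/n}\ge1-1/s$. □

### 4.3 The case of half-spaces

The *measure* of a half-space is the fraction of $\{-1,1\}^n$ that it contains. Call $V\subset\{-1,1\}^n$ an *$\varepsilon$-hitting set* if it meets every closed half-space of measure at least $\varepsilon$. These are the $\varepsilon$-nets for linear threshold functions studied in [RS].

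**Theorem 4.5** *Let $2^{-n}\le\varepsilon\le c$ and $s=\ln(1/\varepsilon)$. In time polynomial in $n/\varepsilon$ one can construct an $\varepsilon$-hitting set of size at most $(n/\varepsilon)\exp(Cs^{2/3}\ln s)$. Every $\varepsilon$-hitting set has size at least $(n/\varepsilon)\exp(-C\sqrt s)$.*

The link with entropy balls is the following version of an estimate from [DFM].

**Lemma 4.6** *Let $r\ge1$. Every half-space of measure at least $e^{-r}$ meets $E_r$. Every closed half-space that meets $E_r$ has measure at least $\frac12\exp(-r-10\sqrt r)$.*

**Proof:** In the first case, the uniform measure on the vertices in the half-space has entropy at most $r$. Applying (4) to linear functions shows that its barycentre lies in $E_r$.

For the second statement let $\Delta=5\sqrt r$, and let $\xi$ be uniform on $\{-1,1\}^n$. We must bound $\mathbb P(\langle u,\xi\rangle\ge h_{E_r}(u))$ from below. This probability is at least $2^{-n}$, so we may assume that $r+\Delta<n\ln2$. It is upper semicontinuous in $u$, so by Fact 2.1 we may also assume that $\Phi(u)=r+\Delta$.

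Put $Y=\langle u,\xi\rangle-\Psi(u)$. Then $e^{Y+r+\Delta}$ is the density of the product measure with coordinate means $\tanh u_i$. Under this measure $Y$ has mean zero and variance
$$\sum_iu_i^2\cosh^{-2}u_i\le\sum_i\tanh^2u_i\le2(r+\Delta)\le\Delta^2/2.$$
The event $\{|Y|\le\Delta\}$ therefore has tilted probability at least $1/2$, and uniform probability at least $\frac12e^{-r-2\Delta}$. On this event $\langle u,\xi\rangle\ge h_{E_r}(u)$, by Fact 2.1. □

**Proof of Theorem 4.5:** Apply Theorem 3.1 with $r=\lceil s\rceil$. By Lemma 4.6, a half-space of measure at least $\varepsilon$ meets $\operatorname{conv}V$, and hence meets $V$.

Conversely, let $V$ be an $\varepsilon$-hitting set, and define $r\geq 1$ by $\frac12\exp(-r-10\sqrt r)=\varepsilon$. By Lemma 4.6 and the separation theorem, $\operatorname{conv}V\supset E_r$. The lower bound follows from Theorem 4.3(ii). □

**Remark.** By [BEHW], a sample of $C(n/\varepsilon)\ln(1/\varepsilon)$ random vertices is an $\varepsilon$-hitting set with high probability. With Lemma 4.6 this shows that the hull of $n\exp(r+C\sqrt r)$ random vertices contains $E_r$, as stated in the introduction. We do not know whether the factor $\exp(Cr^{2/3}\ln r)$ in Theorem 3.1 can be replaced by a power of $r$.
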